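# A Sharp Contrast Limit for Vectorial Diffractive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for nonlinear diffractive imaging are analyzed under the assumption that the Lippmann–Schwinger operator is invertible for every admissible object. We determine, up to constant factors, when this holds for the 3D Maxwell equations. Let the object lie in a unit cube, let $k\ge1$ be the wavenumber, and let the permittivity contrast be measurable with values in $[0,F]$, where $F\le 1$. If $kF^2$ is below a small absolute constant, the inverse exists and has norm at most $C\exp(Ck^2F^2)$. If $kF^2$ exceeds a large absolute constant, the operator can be singular: a measurable set filled with a single isotropic, lossless, nonmagnetic dielectric carries a nonzero field of compact support. The same threshold governs the worst-case Lipschitz constant of the gradient of the data-fidelity term, for the exact forward model with full-aperture far-field data and increments measured in the maximum norm. This constant stays bounded under voxel refinement in the first regime and diverges in the second.

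## I. Introduction

Recovering the permittivity of a strongly scattering object requires a model of multiple scattering. A common approach is to fit solutions of the Lippmann–Schwinger equation to the data by a proximal gradient method. Each iteration then inverts an operator $A(f)$ that depends on the current contrast $f$.

Ma, Mansour, Liu, Boufounos, and Kamilov [1] analyzed such a method, called CISOR. Their Proposition 2 assumes that the discretized $A(f)$ is nonsingular on a bounded set, and bounds the Lipschitz constant $L$ of the gradient in terms of $\|A(f)^{-1}\|$. Their Proposition 3 proves convergence to stationarity of relaxed FISTA, with momentum parameter $\alpha<1$ and step size at most $(1-\alpha^2)/(2L)$. They extend this analysis from scalar waves to 3D electromagnetic fields.

One would like to remove the nonsingularity assumption and to make $L$ independent of the grid. In the continuous scalar model, $\|A(f)^{-1}\|$ is bounded in terms of the wavenumber and the maximum contrast alone; see [2], [3] for the high-frequency bound. We show that the vectorial model admits such a bound only up to contrast of order $k^{-1/2}$.

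### A. Contributions

- We construct a two-valued isotropic contrast of size $O(k^{-1/2})$, with a measurable shape, whose Maxwell equations have a compactly supported solution.
- We prove that $A(f)$ is invertible, with an explicit bound, for all real contrasts below $ck^{-1/2}$. Thus, as $F\to0$, the smallest measurable dielectric of contrast $F$ that traps light of wavelength $\lambda$ without any leakage has diameter of order $\lambda/F^2$.
- For the exact forward model with full-aperture data, we show that this threshold decides whether the gradient has a grid-independent Lipschitz constant in the maximum norm.

### B. Related Work

Uniqueness for Maxwell scattering is known for piecewise Lipschitz coefficients on suitable partitions [4]. Accordingly, finite structures with ordinary material parameters are usually considered unable to support bound states in the continuum [5]. Our example shows that some regularity is needed for this conclusion, however weak the dielectric.

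Failure of unique continuation for rough anisotropic elliptic equations goes back to Pliś [6] and Miller [7]. Filonov [8] obtained a compactly supported eigenfunction. The closest result to ours is that of Demchenko [9], who constructed a compactly supported Maxwell field with matrix-valued Hölder permittivity and permeability. Such a medium lies outside the model of [1], where the permeability is constant and the permittivity is scalar. To our knowledge, neither an example in that model nor the relation between its size and its contrast was known.

We borrow several ideas. Handing a solution from one oscillating mode to the next comes from [6], [7], and the square-root thickness of the layers comes from Meshkov [10]. The reduction to two materials uses simple laminates [11] and convex integration, as in [12] for isotropic conductivities and [13] for fluids. Our upper bound adapts the radial energy method of [14] and [2]. The exponent $1/2$ has a scalar counterpart: potentials of size $o(|x|^{-1/2})$ admit no exponentially decaying eigenfunctions at positive energy [15, Lemma 1.1].

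## II. Problem Formulation

Let $\Omega=(-\frac12,\frac12)^3$. The background permittivity is one, the wavenumber is $k\ge1$, and $g(x)=e^{ik|x|}/(4\pi|x|)$. Functions on $\Omega$ are extended by zero. On $L^2(\Omega;\mathbb C^3)$, define

$$
TP=(k^2+\nabla\nabla\cdot)(g*P),\qquad A(f)=I-Tf .
$$

The total field solves $A(f)E=E^{\rm in}$, which is the integral equation discretized in [1]. Unmarked norms are $L^2$ norms or the associated operator norms. The letter $C$ denotes absolute constants.

For a direction $\omega\in S^2$, put

$$
(HP)(\omega)=\frac{k^{3/2}}{4\pi}(I-\omega\omega^{\mathsf T})\int_\Omega e^{-ik\omega\cdot x}P(x)\,dx .
$$

The far-field pattern of $TP$ is $\sqrt k\,HP$. Since $\operatorname{Im}g(x)=\frac{k}{16\pi^2}\int_{S^2}e^{ik\omega\cdot x}d\omega$, we have the optical theorem

$$
T-T^*=2iH^*H. \tag{1}
$$

With all directions and polarizations of incidence and observation, the measurements and the data-fidelity term are

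$$
\mathcal Z(f)=HfA(f)^{-1}H^*,\qquad \mathcal D_y(f)=\tfrac12\|y-\mathcal Z(f)\|_{\rm HS}^2 ,
$$

where HS denotes the Hilbert–Schmidt norm.

Divide $\Omega$ into $n^3$ equal voxels. Let $\mathcal V_n$ be the space of real functions constant on each voxel, and let $\mathcal C_n=\{f\in\mathcal V_n:0\le f\le F\}$. Define

$$
L_n=\sup\big|\mathcal D_y''(f)[h,h']\big|, \tag{2}
$$

where the supremum is over $f\in\mathcal C_n$, noiseless data $y\in\mathcal Z(\mathcal C_n)$, and $h,h'\in\mathcal V_n$ with $|h|,|h'|\le1$. This is the worst-case Lipschitz constant of the gradient from $L^\infty$ to $L^1$. Since $|\Omega|=1$, it is a lower bound for the corresponding constant in $L^2$.

## III. Proposed Construction

### A. A Weak Dielectric That Traps Light

Our main result is the following example.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $1\le\epsilon_1<\epsilon_2\le2$ and $k(\epsilon_2-\epsilon_1)^2\ge C_0$. Then there are a measurable $f:\Omega\to\{\epsilon_1-1,\epsilon_2-1\}$ and a nonzero real field $E\in H(\mathrm{curl};\mathbb R^3)$, compactly supported in $\Omega$, such that

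$$
\nabla\times\nabla\times E=k^2(1+f)E\quad\text{in }\mathbb R^3. \tag{3}
$$

In particular, $A(f)E=0$.

*Proof.* See Appendix A. ∎

The choice $\epsilon_1=1$, $\epsilon_2=1+F$ gives one material of contrast $F$ in vacuum.

The mechanism is the term $\nabla\nabla\cdot$ in $T$. Because of it, a contrast $f$ acts on a wave of spatial frequency $\xi\gg k$ with strength $f\xi^2$, rather than $fk^2$. A weak grating can therefore keep converting an evanescent wave into one that decays slightly faster, until the frequency becomes infinite at a finite distance. We place such gratings on nested tori. Gratings of contrast $O(k^{-1/2})$ solve the equation up to a relative error $O(k^{-1})$. Laminates of contrast $F$ have anisotropy of order $F^2$, which absorbs this error when $kF^2$ is large.

### B. Theoretical Analysis

The next proposition shows that the contrast in Proposition 1 has the optimal order.

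**Proposition 2.** There is an absolute constant $c_0>0$ such that, if $k\ge 1$ and $kF^2\le c_0$, then $A(f)$ is invertible for every real measurable $f$ on $\Omega$ with $|f|\le F$, and

$$
\|A(f)^{-1}\|\le C\exp(Ck^2F^2).
$$

The same holds for real symmetric matrix-valued $f$.

*Proof.* See Appendix B. ∎

The field in Proposition 1 does not radiate, and its medium is not a voxel image. It nevertheless affects reconstruction on fine grids.

**Proposition 3.** Let $k\ge1$ and $0<F\le1$.

1. For every $n$ and every $f\in\mathcal C_n$, the operator $A(f)$ is invertible. Hence $L_n<\infty$.
2. If $kF^2\le c_0$, then $\sup_nL_n\le Ck^C\exp(Ck^2F^2)$.
3. If $kF^2\ge4C_0$, then $L_n\to\infty$. This remains true when (2) is restricted to $0<f<F$, $y=\mathcal Z(f)$, and $h=h'$.

*Proof.* See Appendix C. ∎

Part 3 limits the step size even at an exact solution. Take gradients in the $L^2(\Omega)$ inner product, omit the total variation penalty, and fix $\gamma>0$. On every sufficiently fine grid, some object in the interior of $\mathcal C_n$ has a Hessian eigenvalue $\lambda>2/\gamma$ for its own data. Linearize relaxed FISTA there, at its limiting momentum $\alpha\ge0$. The characteristic polynomial

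$$
z^2-(1-\gamma\lambda)\big((1+\alpha)z-\alpha\big)
$$

is negative at $z=-1$. The true object is therefore a linearly unstable fixed point.

## IV. Conclusion

For the continuous vectorial model, a bound on the contrast guarantees invertibility only up to order $k^{-1/2}$. Beyond this level, the fixed-grid, conditional guarantees of [1] cannot be upgraded to a grid-independent Lipschitz bound on the box of admissible contrasts.

The constants in our results are not optimized, and we make no claim about the experiments in [1]. We also do not control the total variation of the trapping object or the rate at which $L_n$ diverges. Whether a trapping object can have finite total variation is left open.

## V. Appendix

### A. Proof for Proposition 1

We first construct a field in a nearly isotropic medium, and then replace that medium by two isotropic materials.

**Lemma 1.** For every sufficiently large $\kappa$, there are a nonzero real field $E$, compactly supported in $\{|x|<10\}$, and a real function $f$ such that $E$, $\nabla\times E$, and $\nabla\times\nabla\times E$ are continuous and, at every point,

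$$
|f|\le C\kappa^{-1/2},\qquad
\big|\kappa^{-2}\nabla\times\nabla\times E-(1+f)E\big|\le C\kappa^{-1}|E|. \tag{4}
$$

*Proof.* For a vector field $\Pi$ and a scalar function $\rho$, set

$$
E=(\kappa^2+\nabla\nabla\cdot)\Pi-\nabla\rho,\qquad
P=-(\Delta+\kappa^2)\Pi+\nabla\rho. \tag{5}
$$

Then $\nabla\times\nabla\times E=\kappa^2(E+P)$. We must therefore make $P-fE$ small relative to $E$.

**Step 1: Geometry and scales.** We work in the toroidal shell

$$
x=\big((6+r\cos\theta)\cos\varphi,\ (6+r\cos\theta)\sin\varphi,\ r\sin\theta\big),\qquad r=2+t,\quad |t|<\pi/2 .
$$

These coordinates are smooth up to the boundary, and the metric is $dt^2+r^2d\theta^2+(6+r\cos\theta)^2d\varphi^2$. Put

$$
\mathbf n=\nabla t,\quad \eta=\kappa^{-1/2},\quad \xi=\frac{\kappa}{\cos t},\quad \sigma=\sin t,\quad w=\cos^\kappa t,\quad M=\xi^2w .
$$

Primes denote derivatives in $t$. We have

$$
w'=-\sigma\xi w,\qquad \xi'=\sigma\eta^2\xi^2,\qquad \kappa^2+\sigma^2\xi^2=\xi^2,\qquad \eta^2\xi\ge1. \tag{6}
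$$

Within this proof, $h=O(N)$ means that $|\partial^\nu h|\le C_\nu\xi^{|\nu|}N$ for every multi-index $\nu$, uniformly in $\kappa$ and in the layer index $j$ below. We call $b$ *slow* if $b=O(1)$ and $\nabla b=O(\eta\xi)$.

The function $s(t)=\eta\int_0^t\xi$ maps $(-\pi/2,\pi/2)$ onto $\mathbb R$. Fix a real $a\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}a(s-j)^2=1$. Put $a_j=a(s-j)$ and $\dot a_j=da_j/ds$. These functions are slow, and only consecutive supports overlap.

Let $t_j,r_j,\xi_j$ be the values of $t,r,\xi$ at $s=j$. On the layer $|s-j|\le1$, (6) gives $|t-t_j|\le\eta$ and $|\log(\xi/\xi_j)|\le\eta$.

Let $\ell_j=0$ for even $j$ and $\ell_j=\lfloor\xi_j\rfloor$ for odd $j$. Define

$$
\psi_j=\ell_j\varphi+\int_0^\theta\left(r_j\sqrt{\xi_j^2-\frac{\ell_j^2}{(6+r_j\cos\vartheta)^2}}+e_j\right)d\vartheta ,
$$

where $e_j\in[0,1)$ is chosen so that $\psi_j$ is well defined modulo $2\pi$. The square root is at least $\xi_j/2$. Hence $\nabla\psi_j/\xi_j$ has uniformly bounded derivatives of every order. At $t=t_j$, its length differs from one by at most $C/\xi_j$.

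Set $p_j=\nabla\psi_j/\xi$. On the $j$th layer, it follows that

$$
p_j\cdot\mathbf n=0,\qquad \nabla p_j=O(\eta^2\xi),\qquad \Delta\psi_j=O(\eta^2\xi^2),\qquad |p_j|^2=1+\eta d_j, \tag{7}
$$

where $d_j$ is slow. For large $\kappa$, the component of $p_j$ in the $\varphi$ direction is at least $1/10$ when $j$ is odd. It is zero when $j$ is even. Thus, on overlapping layers,

$$
|p_j\cdot p_{j+1}|\le\mu:=0.999. \tag{8}
$$

**Step 2: The leading field.** Let

$$
v=\sum_ja_j\cos\psi_j,\qquad \Pi_0=wv\,\mathbf n ,
$$

and let $E_0,P_0$ be given by (5) with $\Pi=\Pi_0$ and $\rho=0$. Since $\nabla\cdot\Pi_0=-\sigma\xi wv+O(\eta\xi w)$, we get

$$
E_0=MV+O(\eta M),\qquad V=\sum_ja_jV_j,\qquad V_j=\mathbf n\cos\psi_j+\sigma p_j\sin\psi_j .
$$

In $\Delta\Pi_0$, every term containing a derivative of $\mathbf n$ or a factor $\Delta\psi_j$ is $O(\eta^2M)$. Moreover,

$$
(wa_j)''=M(\sigma^2a_j-2\eta\sigma\dot a_j)+O(\eta^2M).
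$$

By (6) and (7),

$$
P_0=\eta M\,\mathbf n\sum_jq_j\cos\psi_j+O(\eta^2M),\qquad q_j=d_ja_j+2\sigma\dot a_j. \tag{9}
$$

**Step 3: The isotropic grating.** Define the symmetric matrix

$$
S_{ij}=q_ia_j+a_iq_j-\Big(\sum_lq_la_l\Big)a_ia_j .
$$

Each entry is slow and supported in $\operatorname{supp}a_i\cap\operatorname{supp}a_j$, and $\sum_jS_{ij}a_j=q_i$. Set

$$
f=2\eta\sum_j\left(\frac{S_{jj}}{1+\sigma^2}\cos2\psi_j+S_{j,j+1}\cos\psi_j\cos\psi_{j+1}\right)=O(\eta).
$$

Call the phases $3\psi_j$ and $2\psi_i\pm\psi_j$, with $|i-j|=1$, *nonresonant*. Modulo terms with such phases, and for $|i-j|=1$,

$$
\begin{aligned}
2\cos2\psi_j\,V_j&\equiv(1+\sigma^2)\,\mathbf n\cos\psi_j-\sigma(\sigma\mathbf n\cos\psi_j+p_j\sin\psi_j),\\
2\cos\psi_i\cos\psi_j\,V_i&\equiv\mathbf n\cos\psi_j,\\
\cos2\psi_i\,V_j&\equiv0 .
\end{aligned}
$$

For slow $b$, we also have

$$
\nabla(\xi wb\cos\psi_j)=-Mb\,(\sigma\mathbf n\cos\psi_j+p_j\sin\psi_j)+O(\eta M).
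$$

Consequently, (9) and the choice

$$
\rho=\eta\xi w\sum_j\frac{\sigma S_{jj}a_j}{1+\sigma^2}\cos\psi_j
$$

give

$$
MfV=P_0+\nabla\rho+\eta M\mathcal N+O(\eta^2M).
$$

Here $\mathcal N$ is a sum, with bounded overlap, of terms $\mathbf b\cos\Psi$ and $\mathbf b\sin\Psi$. Each $\Psi$ is nonresonant, and each $\mathbf b$ is a slow vector supported in the layers of the phases that form $\Psi$.

By (7) and (8), the slow function $m_\Psi=\xi^{-2}|\nabla\Psi|^2-1$ is at least $2(1-\mu)$ there, for large $\kappa$. Since $\nabla\Psi\cdot\mathbf n=0$,

$$
-(\Delta+\kappa^2)\Big(\frac{w\mathbf b}{m_\Psi}\cos\Psi\Big)=M\mathbf b\cos\Psi+O(\eta M),
$$

and likewise for sines. Summing these terms and multiplying by $\eta$ gives $\Pi_1=O(\eta w)$ with $-(\Delta+\kappa^2)\Pi_1=\eta M\mathcal N+O(\eta^2M)$.

The fields $E_1,P_1$ that (5) associates with $(\Pi_0+\Pi_1,\rho)$ therefore satisfy

$$
E_1=MV+O(\eta M),\qquad R:=P_1-fE_1=O(\eta^2M). \tag{10}
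$$

This proves the desired estimate except where $V$ is small. Since $V\cdot\mathbf n=v$, it suffices to move the residual away from the zeros of $v$.

**Step 4: A barrier.** Put

$$
z=\sum_ja_j^2\sin^2\psi_j,\qquad K=\frac6{1-\mu},\qquad h=z+Kv^2,\qquad B=we^{-h}.
$$

Then $0\le z\le1$ and $v^2\le2$, so $B$ is comparable to $w$. Up to errors bounded by $C\eta$, (7) and (8) give

$$
\xi^{-2}\Delta z=2-4z,\qquad \xi^{-2}|\nabla z|^2\le4z,
$$

$$
\xi^{-2}\Delta v=-v,\qquad (1-\mu)z\le\xi^{-2}|\nabla v|^2\le2 .
$$

Also, $\partial_th=O(\eta\xi)$, because the phases do not depend on $t$. With $K_1=2K+16K^2$, we obtain

$$
\begin{aligned}
\frac{-(\Delta+\kappa^2)B}{\xi^2B}&\ge-1+\xi^{-2}(\Delta h-|\nabla h|^2)-C\eta\\
&\ge1+\big(2K(1-\mu)-12\big)z-K_1v^2-C\eta\\
&=1-K_1v^2-C\eta .
\end{aligned}
$$

Let $\delta=1/(4\sqrt{K_1})$. Let $\chi\in[0,1]$ be a fixed smooth function of $v$ that is zero for $|v|\le\delta$ and one for $|v|\ge2\delta$. For large $\kappa$, the scalar operator

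$$
\mathcal L=-(\Delta+\kappa^2)+2K_1\xi^2\chi
$$

satisfies $\mathcal LB\ge\xi^2B/2$.

**Step 5: Moving the residual.** For a weight $N$, let $\mathcal X_l(N)$ be the Banach space with norm

$$
\sup_x\,N(x)^{-1}\big\|u(x+\cdot/\xi(x))\big\|_{C^{l,1/2}(\{|y|<1\})}.
$$

The distance from $x$ to the boundary of the shell is at least $\kappa/\xi(x)$. On the ball of radius $2/\xi(x)$ about $x$, both $\xi$ and $w$ vary by bounded factors, and the rescaled coefficients of $\mathcal L$ are uniformly smooth.

The positive strict supersolution $B$ gives the maximum principle and unique Dirichlet solvability for $\mathcal L$ on each subshell $|t|<t_*<\pi/2$. If $G$ is locally Hölder and $0\le G\le M$, the solutions of $\mathcal Lu=G$ with zero boundary values satisfy $0\le u\le CB$ and increase with $t_*$. Let $t_*\to\pi/2$, and split a general $G$ into positive and negative parts. This defines a linear right inverse of $\mathcal L$. By the interior Schauder estimate [16, Ch. 6] on the balls above, it maps $\mathcal X_0(M)$ to $\mathcal X_2(w)$ with norm at most $C$.

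The operator $f(\kappa^2+\nabla\nabla\cdot)$ maps $\mathcal X_2(w)^3$ to $\mathcal X_0(M)^3$ with norm at most $C\eta$. A Neumann series therefore yields $\Pi_2$, of norm at most $C\eta^2$ in $\mathcal X_2(w)^3$, such that

$$
\mathcal L\Pi_2-f(\kappa^2+\nabla\nabla\cdot)\Pi_2=-R .
$$

Let $E,P$ correspond to $\Pi=\Pi_0+\Pi_1+\Pi_2$ and $\rho$. Then

$$
P-fE=-2K_1\xi^2\chi\,\Pi_2 .
$$

The right side has size at most $C\eta^2M$ and vanishes unless $|v|\ge\delta$. Where $|v|\ge\delta$, (10) gives $|E|\ge M(\delta-C\eta)\ge\delta M/2$. Thus $E\ne0$, and (4) holds in the shell.

Finally, $\Pi$ and its derivatives through order two tend to zero at the boundary of the shell, as do $\rho$ and $\nabla\rho$. Extension by zero gives $\Pi\in C^2(\mathbb R^3)$ and $\rho\in C^1(\mathbb R^3)$. Hence (5) holds globally, and the stated continuity follows from $\nabla\times E=\kappa^2\nabla\times\Pi$. ∎

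For the second lemma, associate with a real field $E$ the fields $D=k^{-2}\nabla\times\nabla\times E$ and $z=(X,Y)$, where

$$
E=X+Y,\qquad D=\epsilon_1X+\epsilon_2Y .
$$

We have $D\in\{\epsilon_1E,\epsilon_2E\}$ exactly when $d(z):=\min(|X|,|Y|)$ vanishes. Define the open set

$$
\mathcal U=\big\{(X,Y):(\epsilon_1+\epsilon_2)\,X\cdot Y>2\sqrt{\epsilon_1\epsilon_2}\,|X||Y|\big\}.
$$

**Lemma 2.** Let $E^0\neq0$ be real and compactly supported, with $E^0$, $\nabla\times E^0$, and $D^0$ continuous. Suppose that $z^0(x)\in\mathcal U\cup\{0\}$ for every $x$. Then there is a nonzero real $E\in H(\mathrm{curl})$, supported in $\operatorname{supp}E^0$, with $D\in L^2$ and $d(z)=0$ almost everywhere.

*Proof.* Let $\mathcal O=\{z^0\ne0\}$. Call $E$ *admissible* if $E-E^0\in C_c^\infty(\mathcal O)$, if $z(x)\in\mathcal U$ on $\mathcal O$, and if

$$
\|\nabla\times(E-E^0)\|<\tfrac12\|\nabla\times E^0\|. \tag{11}
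$$

When $X\cdot Y\ge0$, integration by parts gives

$$
\epsilon_1\|z\|^2\le\int E\cdot D=k^{-2}\|\nabla\times E\|^2 .
$$

Hence $E^0$ is admissible, and the fields $z$ of admissible $E$ are bounded in $L^2$.

For $z=(X,Y)\in\mathcal U$, the quadratic equation

$$
(\lambda X-Y)\cdot(\epsilon_1\lambda X-\epsilon_2Y)=0
$$

has a root $\lambda>0$. The points $((1+s\lambda)X,(1-s)Y)$ lie in $\mathcal U$ for $-1/\lambda<s<1$. Both ends of this segment are at distance at least $d(z)$ from $z$. So there is a vector $\zeta$ parallel to $(\lambda X,-Y)$ with

$$
|\zeta|=d(z)/2,\qquad [z-\zeta,z+\zeta]\subset\mathcal U .
$$

The corresponding increments $\bar E,\bar D$ are orthogonal. Choose a unit vector $\nu$ such that $\bar E$ is a multiple of $\nu$ and $\bar D\cdot\nu=0$. For a smooth cutoff $\chi$, add to $E$ the field

$$
N^{-1}(\bar E\cdot\nu)\,\nabla\big(\chi\sin(N\nu\cdot x)\big)+k^2N^{-2}\chi\cos(N\nu\cdot x)\,\bar D. \tag{12}
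$$

As $N\to\infty$, this changes $z$ by $\chi\cos(N\nu\cdot x)\zeta$ plus a uniformly vanishing error. The change in $\nabla\times E$ also tends uniformly to zero.

Now fix an admissible $E$. On every sufficiently small closed ball about a point of $\mathcal O$, the vector $\zeta$ chosen at the center satisfies $|\zeta|\ge d(z(x))/4$, and the segments $z(x)+[-\zeta,\zeta]$ stay in a compact subset of $\mathcal U$. By Vitali's covering theorem, finitely many disjoint balls of this kind carry at least half of $\int d(z)^2$. Apply (12) in each of them, with $0\le\chi\le1$ supported in the ball and $\chi^2$ of mean at least $1/2$.

For large $N$, the new field is admissible, and the increment of $z$ has squared norm at least $\|d(z)\|^2/200$. This increment tends weakly to zero as $N\to\infty$. We can thus choose admissible fields $E_i$ such that

$$
\|z_{i+1}-z_i\|^2\ge\frac{\|d(z_i)\|^2}{200},\qquad |\langle z_{i+1}-z_i,z_l\rangle|\le2^{-i}\quad(l\le i).
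$$

The bounded sequence $\|z_i\|^2$ is increasing up to summable errors, so it converges. For $i>l$,

$$
\|z_i-z_l\|^2\le\|z_i\|^2-\|z_l\|^2+2^{2-l}.
$$

Hence $z_i$ converges in $L^2$ to some $z$, and $d(z)=0$. The relation $\nabla\times\nabla\times E=k^2D$ passes to the limit in distributions. The non-strict form of (11) also passes to the limit, so $E\in H(\mathrm{curl})$ and $E\ne0$. ∎

*Completion of the proof.* Put $\bar\epsilon=(\epsilon_1+\epsilon_2)/2$, $e=\epsilon_2-\epsilon_1$, and $\kappa=k\sqrt{\bar\epsilon}/20$. Let $E^0(x)$ be the field of Lemma 1 evaluated at $20x$. It is compactly supported in $\Omega$, and

$$
D^0=\epsilon(x)E^0+R^0,\qquad |\epsilon(x)-\bar\epsilon|\le Ck^{-1/2},\qquad |R^0|\le Ck^{-1}|E^0| .
$$

Therefore

$$
eX^0=(\epsilon_2-\epsilon)E^0-R^0,\qquad eY^0=(\epsilon-\epsilon_1)E^0+R^0 .
$$

For large $ke^2$, both coefficients of $E^0$ are at least $e/4$. Wherever $E^0\neq0$, the vectors $X^0$ and $Y^0$ are then nonzero and form an angle of at most $C/(ke)$. Membership in $\mathcal U$ means that this angle is less than $\arcsin\frac{e}{\epsilon_1+\epsilon_2}$, which is at least $e/4$. Wherever $E^0=0$, we have $z^0=0$. So Lemma 2 applies if $C_0$ is large, and it gives (3).

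Taking the divergence of (3) gives $\nabla\cdot E=-\nabla\cdot(fE)$. Hence $-(\Delta+k^2)E=(k^2+\nabla\nabla\cdot)(fE)$. Since $E$ has compact support, convolution with $g$ yields $E=T(fE)$. ∎

### B. Proof for Proposition 2

**Step 1: A scalar estimate.** Use polar coordinates centered at a point at distance $3$ from the origin. The $1/k$-neighborhood of $\Omega$ then lies in $1\le r\le5$. Fix $0<\beta\le k/10$. Define $\Phi(r)$ by $\Phi(0)=0$, with $\Phi'=\beta$ on $[0,5]$, with $\Phi'$ decreasing linearly to zero on $[5,6]$, and with $\Phi'=0$ afterwards. Thus $0\le\Phi\le6\beta$.

Let $u$ be a smooth outgoing solution of $-(\Delta+k^2)u=G$, where $G$ is supported in $1\le r\le5$. Let $u_\infty$ be its far-field pattern. The functions $v=re^\Phi u$ and $q=re^\Phi G$ satisfy

$$
v''-2\Phi'v'+(k^2+\Phi'^2-\Phi'')v+r^{-2}\Delta_{S^2}v=-q .
$$

With norms and inner products on $S^2$ marked by a subscript $S$, put

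$$
\mathcal E(r)=r^2\big(\|v'\|_S^2+(k^2+\Phi'^2)\|v\|_S^2\big)-\|\nabla_{S^2}v\|_S^2 .
$$

Then $\mathcal E(0)=0$, and

$$
\begin{aligned}
\mathcal E'={}&2r\big(\|v'\|_S^2+(k^2+\Phi'^2)\|v\|_S^2\big)+2r^2\Phi'\Phi''\|v\|_S^2\\
&+4r^2\Phi'\|v'\|_S^2+2r^2\operatorname{Re}\langle\Phi''v-q,v'\rangle_S .
\end{aligned}
$$

For $r\le6$, the two terms containing $\Phi''$ have total size at most $r(k^2\|v\|_S^2+\|v'\|_S^2)$. On the support of $q$, we have $\Phi'=\beta$. Completing a square gives

$$
\mathcal E'\ge rk^2\|v\|_S^2-\frac{r^2}{4\beta}\|q\|_S^2 .
$$

For $r\ge6$, we have $(\mathcal E/r^2)'=2r^{-3}\|\nabla_{S^2}v\|_S^2\ge0$, and $\mathcal E/r^2\to2k^2e^{2\Phi(6)}\|u_\infty\|^2$ as $r\to\infty$. This bounds $\mathcal E(6)$ from above. Integrating over $[0,6]$, we obtain

$$
\|e^\Phi u\|_{L^2(\Omega)}\le\frac{C}{k\sqrt\beta}\|e^\Phi G\|+Ce^{6\beta}\|u_\infty\|. \tag{13}
$$

**Step 2: The vectorial estimate.** Fix a smooth cutoff $\chi$ supported in the unit ball and equal to one near zero. Split $T=T_0+T_1$ according to $g=\chi(kx)g+(1-\chi(kx))g$. By scaling,

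$$
-(\Delta+k^2)\big[(1-\chi(kx))g\big]=k^3\psi(kx)
$$

for a fixed smooth $\psi$ supported in the unit ball.

The norm of $T_0$ on $L^2(\mathbb R^3)$ does not depend on $k$. It is finite because, for $k=1$, both $\widehat{\chi g}$ and $(|\xi|^2-1)\widehat{\chi g}=1-\widehat\psi$ are bounded. The kernel of $T_0$ is supported in $|x|\le1/k$, and $e^\Phi$ changes by a bounded factor over this distance. Decomposition into cubes of side $1/k$ gives $\|e^\Phi T_0P\|\le C\|e^\Phi P\|$.

The field $u=T_1P$ is smooth and outgoing, with $\|u_\infty\|=\sqrt k\|HP\|$. Its source is $G=(k^2+\nabla\nabla\cdot)\big(k^3\psi(k\,\cdot)*P\big)$, and $\|e^\Phi G\|\le Ck^2\|e^\Phi P\|$. Applying (13) to each component, we find an absolute constant $C_1$ such that

$$
\|e^\Phi TP\|_{L^2(\Omega)}\le\frac{C_1k}{\sqrt\beta}\|e^\Phi P\|+C_1e^{6\beta}\sqrt k\,\|HP\|. \tag{14}
$$

**Step 3: Invertibility.** We may assume $F>0$. Let $A(f)E=h$ and $P=fE$. Since $f$ is real and symmetric, (1) gives

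$$
\|HP\|^2=\operatorname{Im}\langle E-h,fE\rangle\le F\|h\|\|E\| .
$$

Take $\beta=4C_1^2k^2F^2$. This is at most $k/10$ if $c_0=1/(40C_1^2)$. Insert (14) into $E=h+TP$ and absorb the first term on its right side. We get

$$
\|E\|\le\|e^\Phi E\|\le2e^{6\beta}\|h\|+2C_1e^{6\beta}\big(kF\|h\|\|E\|\big)^{1/2}.
$$

Hence $\|E\|\le C(1+kF)e^{12\beta}\|h\|\le Ce^{Ck^2F^2}\|h\|$. The same estimate holds for $A(tf)$ with $0\le t\le1$. Since $A(0)=I$, the method of continuity gives invertibility. ∎

### C. Proof for Proposition 3

**Part 1.** Let $Q\ge0$ be the compression to $\Omega$ of the orthogonal projection onto gradient fields in $L^2(\mathbb R^3)$. Subtracting the static Green's function shows that $T+Q$ has a kernel bounded by $Ck^2/|x-x'|$. Thus $T+Q$ is compact and $\|T\|\le Ck^2$. For $f\ge0$, the operator $I+Qf$ is invertible, because $I+f^{1/2}Qf^{1/2}$ is. So $A(f)$ is Fredholm of index zero.

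Suppose that $f\in\mathcal C_n$ and $A(f)E=0$. Extend $E=T(fE)$ to $\mathbb R^3$, where it satisfies (3). By (1), its far field vanishes. Rellich's lemma [17] gives $E=0$ outside $\Omega$.

If $E$ vanishes on the outer side of a face of a voxel, then it solves the constant-coefficient Maxwell equation of that voxel across the face. It is therefore analytic there and vanishes in the voxel. Proceeding voxel by voxel gives $E=0$. Compactness of $\mathcal C_n$ then gives $L_n<\infty$.

**Part 2.** The derivative of $A(f)^{-1}$ in the direction $h$ is $A(f)^{-1}ThA(f)^{-1}$. Also, $\|H\|_{\rm HS}^2\le Ck^3$. By Proposition 2, the map $\mathcal Z$ and its first two derivatives, in directions bounded by one, are at most $Ck^Ce^{Ck^2F^2}$ in Hilbert–Schmidt norm. The claim follows from

$$
\mathcal D_y''[h,h']=\operatorname{Re}\langle\mathcal Z'h,\mathcal Z'h'\rangle_{\rm HS}+\operatorname{Re}\langle\mathcal Z-y,\mathcal Z''[h,h']\rangle_{\rm HS}. \tag{15}
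$$

**Part 3.** Apply Proposition 1 with $\epsilon_1=1+F/4$ and $\epsilon_2=1+3F/4$. Call the contrast $f_*$ and put $P_*=f_*E/\|f_*E\|$. Then

$$
(f_*^{-1}-T)P_*=0. \tag{16}
$$

Let $f_n\in\mathcal V_n$ be the voxel average of $f_*$. It takes values in $[F/4,3F/4]$ and converges to $f_*$ in measure. For real $|t|\le t_0:=1/(4F)$, the voxel function $f_{n,t}=(f_n^{-1}-t)^{-1}$ takes values in $(0,F)$, and $|\partial_tf_{n,t}|\le1$. By Part 1, the operator

$$
W=W_n(t)=(f_n^{-1}-t-T)^{-1}=f_{n,t}A(f_{n,t})^{-1}
$$

exists, and $\mathcal Z(f_{n,t})=HWH^*$.

Suppose that the restricted supremum in Part 3 is at most $L$ along a subsequence. By (15) with $y=\mathcal Z(f_{n,t})$,

$$
\|HW^2H^*\|=\|\partial_t\mathcal Z(f_{n,t})\|\le\sqrt L .
$$

For real $t$, (1) gives

$$
W-W^*=2iW^*H^*HW=2iWH^*HW^* .
$$

These identities show that $U=I+2iHWH^*$ is unitary and that $WH^*U^*=W^*H^*$. Hence $HWW^*H^*=HW^2H^*U^*$, which is a form of the Wigner–Smith identity [18]. In particular, $\|HW\|^2\le\sqrt L$. The function $m_n(t)=\langle W_n(t)P_*,P_*\rangle$ therefore satisfies

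$$
\operatorname{Im}m_n(t)=\|HWP_*\|^2\le\sqrt L\qquad(-t_0\le t\le t_0). \tag{17}
$$

For $\operatorname{Im}t>0$, the imaginary part of $f_n^{-1}-t-T$ is at most $-\operatorname{Im}t$. So $W_n(t)$ is analytic there, with $\|W_n(t)\|\le1/\operatorname{Im}t$ and $\operatorname{Im}m_n(t)\ge0$. By the Herglotz representation,

$$
m_n(t)=\int\frac{d\mu_n(\lambda)}{\lambda-t}
$$

for a positive measure $\mu_n$ of mass at most one. Since $m_n$ is analytic across $[-t_0,t_0]$, (17) shows that $\mu_n$ has density at most $\sqrt L/\pi$ on that interval. Thus

$$
\operatorname{Im}m_n(is)\le\sqrt L+s/t_0^2\qquad(s>0).
$$

On the other hand, (16) gives $(f_n^{-1}-is-T)P_*\to-isP_*$ in $L^2$. For fixed $s>0$, the bound $\|W_n(is)\|\le1/s$ then implies $m_n(is)\to i/s$. We conclude that $1/s\le\sqrt L+s/t_0^2$ for every $s>0$, which fails for small $s$. ∎
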